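\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nx}{{n_x}}
\newcommand{\ny}{{n_y}}
\newcommand{\nz}{{n_z}}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}

\title{\bfseries A Separation Theorem for Globally Contracting KKL Observers with Prescribed Local Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

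\begin{document}
\maketitle

\begin{abstract}
A Kazantzis--Kravaris--Luenberger (KKL) observer should converge from every
initial condition and should filter noise well near the true state. For smooth
autonomous systems on a compact positively invariant set, we prove that these
requirements decouple once the latent dimension is at least twice the state
dimension $\nx$. Take the smooth encoder of any exact contracting observer, and
any smooth full-order local observer whose linearized error is uniformly
exponentially stable. With the same encoder and the same constant metric, there
is a globally contracting observer whose estimate, for small noise and after a
transient, obeys the equation of the local observer exactly. For a fixed encoder
and metric, the threshold $2\nx$ is sharp whenever the linearized system is
observable along a nonperiodic trajectory. If the invariant set is the closure
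of its interior, a suitable encoder exists if and only if the system is
exponentially detectable, and $3\nx+1$ latent coordinates suffice. In that
case a finite residual-corrected neural observer, with a cutoff on the residual
and $8\nx+2\ny+3$ latent coordinates for $\ny$ outputs, is globally
input-to-state stable and reproduces the small-noise response of the local
observer within any relative tolerance.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Kazantzis--Kravaris--Luenberger (KKL) observer has three parts: an encoder
that places the state space inside a latent space, contracting latent dynamics
driven by the measurement, and a map that reads a state estimate from the latent
state \cite{kazantzis1998,andrieu2006}. Contraction gives global convergence
and input-to-state stability (ISS). It says little about the quality of the
estimate under noise, and tuning the latent dynamics for that purpose is
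difficult \cite{buissonfenet2023}. Kalman-type observers have the opposite
profile: their noise response is well understood, but they converge only
locally.

Two recent papers seek both properties by learning. Berin-Costain, Liu, and
Morris \cite{berincostain2026} make a neural observer exact by feeding back its
residual. They use one reconstruction map for this feedback, and train a second
one, which reads the redundant latent coordinates, to reduce the effect of
noise. Their ISS theorem assumes contraction in a constant metric on a tube,
which they check by sampling. Galimberti et al.\ \cite{galimberti2026} train a
contracting KKL observer so that its local gain approaches a Riccati gain.
Neither paper shows that the observer being sought exists. One would like to
know which systems have such an observer, how much local performance must be
given up for global contraction, and how many latent coordinates are needed.

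In this paper, we show that no local performance must be given up. An encoder
into a space of dimension at least $2\nx$ leaves $\nx$ unused directions normal
to its image, and these can carry an arbitrary stable local observer. We work
with smooth autonomous systems on a compact positively invariant set $\X$. The
contributions are as follows.
\begin{enumerate}
\item We prove a separation theorem (Theorem~\ref{thm:separation}). For latent
dimension $\nz\ge2\nx$, an encoder and a local observer can be combined into one
globally contracting observer if and only if each satisfies a condition that
does not involve the other. The contraction rate can be any number below both
of their rates.
\item We show that the threshold is sharp (Theorem~\ref{thm:threshold}). If the
linearized system is observable along a nonperiodic trajectory, then for
$\nz<2\nx$ every encoder, with its metric fixed, excludes some stable local
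observer.
\item When $\X$ is the closure of its interior, we prove that suitable encoders
exist exactly for exponentially detectable systems, with $\nz=3\nx+1$ and at
every rate below the detectability rate (Theorem~\ref{thm:existence}). The
dimension depends neither on the number of outputs nor on the detectability
constants.
\item Under the same assumptions, we show that finite networks in the
architecture of \cite{berincostain2026}, with a cutoff on the residual, give
globally contracting exact observers that match any stable local observer up to
an arbitrarily small fraction of the noise amplitude, for small noise
(Theorem~\ref{thm:neural}).
\end{enumerate}

The existing theory of KKL observers rests on observability. With linear latent
dynamics, backward distinguishability gives an injective encoder
\cite{andrieu2006,brivadis2023}, and its infinitesimal version gives exponential
convergence \cite{andrieu2014}. The same two conditions characterize embeddings
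into $\R^{2\nx+1}$ by sufficiently fast recurrent networks \cite{alvarez2026}.
The results for nonlinear latent dynamics in \cite{pachy2024,andrieu2026} assume
differential observability and high gain. None of these prescribes the local
response. We assume only detectability, an exponential form of the necessary
condition of Sontag and Wang \cite{sontag1997}. Contraction-based designs
\cite{sanfelice2012,yi2022} start from a differential form of detectability, but
need further geometric conditions to be global. The idea of combining a global
estimator with a better local one appears in the exogenous Kalman filter
\cite{johansen2017} and in the hybrid scheme of \cite{astolfi2020}. The
observers obtained here are single smooth vector fields that contract in a
constant metric, and the local observer adds no state to them. We credit the
tools borrowed from elsewhere at the places where they are used.

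\section{Encoders, local observers, and realizations}\label{sec:setting}

\subsection{System and local observers}

We study the system
\begin{equation}
 \dot x=f(x),\qquad m=h(x)+v,                               \label{eq:system}
\end{equation}
with state in $\R^{\nx}$ and measurement in $\R^{\ny}$. The maps $f$ and $h$ are
smooth, meaning $C^\infty$, and the noise $v$ is measurable and essentially
bounded. Trajectories start in a nonempty compact positively invariant set $\X$.
Only the values of $f$ and $h$ near $\X$ matter, so in the proofs we take both
to be compactly supported. We write $\phi_t$ for the flow, $Dk$ for the Jacobian
of a map $k$, and $L_fk=Dk\,f$. Norms are Euclidean or spectral,
$\sym M=(M+M^\top)/2$, and $C$ denotes a constant that may change from line to
line.

A \emph{local observer} is an equation
\begin{equation}
 \dot{\hat x}=g(\hat x,m),                                   \label{eq:local}
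\end{equation}
where $g$ is smooth and $g(x,h(x))=f(x)$ near $\X$. The main example is
$g(x,m)=f(x)+L(x)(m-h(x))$ with a smooth gain $L$. Put
$A_g(x)=\frac{\partial g}{\partial\hat x}(x,h(x))$, and let $\Phi_g(t,x)$ be the
transition matrix of $\dot a=A_g(\phi_t(x))a$ from time $0$. We say that $g$ has
\emph{rate above $c$} if, for some $\lambda>c$,
\begin{equation}
 \norm{\Phi_g(t,x)}\le Ce^{-\lambda t},\qquad x\in\X,\ t\ge0. \label{eq:local-rate}
\end{equation}
Nothing is assumed about \eqref{eq:local} far from the true state.

\subsection{Realizations}

An \emph{encoder} is a smooth map $\T:\R^{\nx}\to\R^{\nz}$. Its
\emph{synchronization graph} is $\Gamma=\{(\T(x),h(x)):x\in\X\}$. We say that
$\T$ \emph{realizes $g$ at rate $\alpha$} if there are smooth, globally
Lipschitz maps $F$ and $Q$ such that the observer
\begin{equation}
 \dot z=F(z,m),\qquad \hat x=Q(z)                            \label{eq:observer}
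\end{equation}
has the following three properties.
\begin{enumerate}
\item\textbf{(Global contraction)} On all of $\R^{\nz}\times\R^{\ny}$,
\begin{equation}
 \sym\frac{\partial F}{\partial z}\preceq-\alpha I.          \label{eq:R1}
\end{equation}
\item\textbf{(Exactness)} For $x$ near $\X$,
\begin{equation}
 L_f\T(x)=F(\T(x),h(x)),\quad Q(\T(x))=x.                    \label{eq:R2}
\end{equation}
\item\textbf{(Prescribed local behavior)} For $(z,m)$ in a neighborhood of
$\Gamma$,
\begin{equation}
 DQ(z)F(z,m)=g(Q(z),m).                                      \label{eq:R3}
\end{equation}
\end{enumerate}
A constant metric $P$ other than the identity is covered by replacing $\T$ with
$P^{1/2}\T$.

We use the standard contraction estimate \cite{lohmiller1998}. If \eqref{eq:R1}
holds with $\alpha>0$, $\dot z=F(z,m)$, and $\dot y=F(y,m)+d$, then
\begin{equation}
 \norm{z(t)-y(t)}\le e^{-\alpha t}\norm{z(0)-y(0)}
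 +\norm{d}_\infty/\alpha.                                    \label{eq:perturb}
\end{equation}

\begin{proposition}[What a realization provides]\label{prop:iss}
Let $\T$ realize $g$ at rate $\alpha>0$, and let $L_F,L_Q$ be Lipschitz
constants of $F,Q$. For all $x(0)\in\X$, $z(0)\in\R^{\nz}$, and $v$,
\begin{multline}
 \norm{\hat x(t)-x(t)}\le L_Qe^{-\alpha t}\norm{z(0)-\T(x(0))}\\
 +\frac{L_QL_F}{\alpha}\norm{v}_\infty.                      \label{eq:iss}
\end{multline}
There is $\bar v>0$ such that, if $\norm{v}_\infty\le\bar v$, the estimate
solves \eqref{eq:local} exactly after a finite time. It does so from time $0$ if
$z(0)=\T(x(0))$.
\end{proposition}

\begin{proof}
By \eqref{eq:R2}, $y=\T(x)$ satisfies $\dot y=F(y,m)+d$ with
$\norm{d}\le L_F\norm{v}$. Now \eqref{eq:perturb} gives \eqref{eq:iss}. For
small $\bar v$ it also keeps $(z,m)$ in the neighborhood where \eqref{eq:R3}
holds, for almost all of the stated times.
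\end{proof}

\subsection{Admissible encoders}

It is convenient to treat pairs of points and tangent vectors together. For a
compact set $\mathcal K\subset\R^d$, define the compact set of \emph{chords}
\begin{multline*}
 \Omega(\mathcal K)=\{(x,\rho,e):\rho\ge0,\ \norm{e}=1,\\
 x\in\mathcal K,\ x+\rho e\in\mathcal K\}.
\end{multline*}
For a $C^1$ map $k$ on $\R^d$, put
\[
 \delta k(x,\rho,e)=\int_0^1Dk(x+s\rho e)e\,ds.
\]
This function is continuous. It equals $(k(x+\rho e)-k(x))/\rho$ for $\rho>0$
and $Dk(x)e$ for $\rho=0$. Fix $c>0$, and for a $C^2$ map $k$ on $\R^{\nx}$ put
\begin{equation}
 \D_k=\ip{\delta k}{\delta(L_fk)}+c\norm{\delta k}^2.         \label{eq:dissipation}
\end{equation}
An encoder $\T$ is \emph{$c$-admissible} if, on $\Omega(\X)$,
\begin{equation}
 \delta\T\ne0,\qquad\text{and}\qquad
 \D_\T<0\ \text{ wherever }\delta h=0.                       \label{eq:admissible}
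\end{equation}
Thus $\T$ embeds $\X$, and two encoded states approach each other faster than
rate $c$ at any instant when their outputs agree. No partial differential
equation is imposed. The condition survives small $C^2$ perturbations of $\T$
and padding with zero coordinates. For $\rho=0$ it is the differential
detectability condition of \cite{sanfelice2012} for the metric $D\T^\top D\T$.

\section{Separation of global and local design}\label{sec:separation}

This section contains the main theorem and the proof that its dimension bound
cannot be lowered.

\subsection{Two preliminary facts}

The first fact is the usual compactness argument behind Finsler's lemma.
\begin{itemize}
\item[(F)] If $a$ and $b\ge0$ are continuous on a compact set and $a<0$ wherever
$b=0$, then $a-\gamma b<0$ everywhere for all large $\gamma$.
\end{itemize}
Indeed, $b$ is bounded away from zero on the compact set $\{a\ge0\}$.

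The second fact extends a vector field without losing contraction. It uses
Kirszbraun's theorem \cite{kirszbraun1934}, that a $1$-Lipschitz map from a
subset of $\R^d$ to $\R^d$ has a $1$-Lipschitz extension to $\R^d$, in the
manner of Minty \cite{minty1962}.

\begin{lemma}[Contracting extension]\label{lem:extension}
Let $\Gamma\subset\R^{\nz}\times\R^{\ny}$ be compact and let $F_0$ be smooth
near $\Gamma$. Suppose that $\sym\frac{\partial F_0}{\partial z}\prec-cI$ on
$\Gamma$, and that
\[
 \ip{z-z'}{F_0(z,m)-F_0(z',m)}<-c\norm{z-z'}^2
\]
for distinct points $(z,m),(z',m)\in\Gamma$. Then some smooth, globally
Lipschitz $F$ equals $F_0$ near $\Gamma$ and satisfies \eqref{eq:R1} with
$\alpha>c$.
\end{lemma}

\begin{proof}
After a cutoff, $F_0$ is smooth and compactly supported. Write the direction of
a chord as $e=(e_z,e_m)$. By hypothesis,
$\ip{e_z}{\delta F_0}+c\norm{e_z}^2<0$ on the chords of $\Gamma$ with $e_m=0$.
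By (F), there are $\gamma,\kappa>0$ such that
\[
 \ip{e_z}{\delta F_0}+c\norm{e_z}^2-\gamma\norm{e_m}^2<-3\kappa
\]
on $\Omega(\Gamma)$, and hence on $\Omega(\mathcal W)$ for a compact
neighborhood $\mathcal W$ of $\Gamma$. Therefore
\[
 \mathcal M(z,m)=\bigl(-F_0(z,m)-(c+2\kappa)z,\ \gamma m\bigr)
\]
satisfies
$\ip{\xi-\xi'}{\mathcal M(\xi)-\mathcal M(\xi')}\ge\kappa\norm{\xi-\xi'}^2$ on
$\mathcal W$. If $\ell$ is a Lipschitz constant of $\mathcal M$, then
$\mathrm{id}-\kappa\ell^{-2}\mathcal M$ is $1$-Lipschitz on $\mathcal W$. Its
Kirszbraun extension defines a Lipschitz monotone map
$\widetilde{\mathcal M}=(\widetilde{\mathcal M}_z,\widetilde{\mathcal M}_m)$ on
the whole space that equals $\mathcal M$ on $\mathcal W$.

The field $-\widetilde{\mathcal M}_z-(c+2\kappa)z$ equals $F_0$ on $\mathcal W$.
Its mollifications $F_\epsilon$ are globally Lipschitz and, by monotonicity,
satisfy \eqref{eq:R1} with rate $c+2\kappa$. Take a smooth cutoff $\chi$ that
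equals $1$ near $\Gamma$ and is supported in the interior of $\mathcal W$. On
its support $F_\epsilon\to F_0$ in $C^1$. Hence
$F=F_\epsilon+\chi(F_0-F_\epsilon)$ satisfies \eqref{eq:R1} with
$\alpha=c+\kappa$ for small $\epsilon$.
\end{proof}

\subsection{The separation theorem}

\begin{theorem}[Separation]\label{thm:separation}
Let $c>0$, let $\T$ be an encoder with $\nz\ge2\nx$, and let $g$ be a local
observer. Then $\T$ realizes $g$ at some rate $\alpha>c$ if and only if $\T$ is
$c$-admissible and $g$ has rate above $c$.
\end{theorem}

\begin{proof}
The first of five steps proves necessity, and the others prove sufficiency.

\emph{Step 1 (necessity).} Let $(F,Q)$ be a realization. Since
$Q\circ\T=\mathrm{id}$ near $\X$, we have $\delta\T\ne0$ on $\Omega(\X)$. On a
chord with $\delta h=0$, \eqref{eq:R1} and \eqref{eq:R2} give
$\D_\T\le(c-\alpha)\norm{\delta\T}^2<0$. So $\T$ is $c$-admissible.

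Fix a trajectory $x(t)$ in $\X$ and the input $m=h(x(t))$. Let $\Phi_F(t)$ be
the transition matrix of \eqref{eq:observer} linearized along $z=\T(x(t))$, and
put $R(t)=DQ(\T(x(t)))$. By \eqref{eq:R3}, $Q$ sends nearby solutions of
\eqref{eq:observer} to solutions of \eqref{eq:local}. Differentiation gives
\begin{equation}
\begin{gathered}
 R(t)\Phi_F(t)=\Phi_g(t,x(0))R(0),\\
 R(t)D\T(x(t))=I,\qquad\norm{\Phi_F(t)}\le e^{-\alpha t}.
\end{gathered}                                               \label{eq:intertwine}
\end{equation}
Thus $\Phi_g(t,x(0))=R(t)\Phi_F(t)D\T(x(0))$, and \eqref{eq:local-rate} holds
with $\lambda=\alpha$. This step does not use $\nz\ge2\nx$.

\emph{Step 2 (two decaying norms).} Now let $\T$ be $c$-admissible. Applying (F)
to the chords with $\rho=0$ gives $\gamma>0$ and $c_1>c$ such that, on $\X$ and
for all $a\in\R^{\nx}$,
\[
 \ip{D\T a}{D(L_f\T)a}-\gamma\norm{Dh\,a}^2\le-c_1\norm{D\T a}^2.
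\]
Let $L_0$ be a smooth gain equal to $\gamma(D\T^\top D\T)^{-1}Dh^\top$ near
$\X$. This is the gradient gain of \cite{sanfelice2012}. If
$\dot a=(Df-L_0Dh)a$ along a trajectory in $\X$, then
$\frac{d}{dt}(D\T a)=D(L_f\T)a-D\T L_0Dh\,a$, and therefore
\begin{equation}
 \tfrac12\tfrac{d}{dt}\norm{D\T a}^2\le-c_1\norm{D\T a}^2.    \label{eq:tangent}
\end{equation}

Let $g$ satisfy \eqref{eq:local-rate}, and decrease $c_1$ so that
$c<c_1<\lambda$. Choose $t_1>0$ with $e^{c_1t_1}\norm{\Phi_g(t_1,x)}\le1$ on
$\X$, and define the smooth positive definite matrix
\[
 M(x)=\Bigl(\int_0^{t_1}e^{2c_1s}\Phi_g(s,x)^\top\Phi_g(s,x)\,ds\Bigr)^{1/2}.
\]
If $\dot b=A_gb$ along a trajectory in $\X$, then
$\norm{Mb(t)}^2=\int_0^{t_1}e^{2c_1s}\norm{b(t+s)}^2ds$. The derivative of this
integral is $-2c_1\norm{Mb}^2+e^{2c_1t_1}\norm{b(t+t_1)}^2-\norm{b(t)}^2$, so
\begin{equation}
 \tfrac12\tfrac{d}{dt}\norm{Mb}^2\le-c_1\norm{Mb}^2.          \label{eq:normal}
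\end{equation}

\emph{Step 3 (placing $g$ in the normal directions).} The encoder is an
immersion on an open set $\mathcal U\supset\X$. Its normal bundle has rank
$\nz-\nx\ge\nx$. It is stably trivial, because its sum with the trivial tangent
bundle is trivial. An open subset of $\R^{\nx}$ has the homotopy type of a
complex of dimension at most $\nx-1$ \cite{whitehead1961}, and a stably trivial
bundle whose rank exceeds the dimension of the base complex is trivial
\cite[Lem.~3.5]{kervaire1963}. So there is a smooth orthonormal normal frame
$[N_1\ N_2]$ on $\mathcal U$, where $N_1$ has $\nx$ columns and $N_2$ has
$\nz-2\nx$ columns. Completions of this kind are used for a different purpose in
\cite{bernard2018}.

For $\epsilon>0$, define
\begin{multline}
 \Xi(w,\hat x,y)=\T(w)+\epsilon N_1(w)M(w)(\hat x-w)\\
 +N_2(w)y.                                                   \label{eq:chart}
\end{multline}
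On the compact set $\{(x,x,0):x\in\X\}$, this map is injective and has an
invertible Jacobian. It is therefore a diffeomorphism from a neighborhood of
that set onto a neighborhood of $\T(\X)$. Let $F_0(\cdot,m)$ be the image under
$\Xi$ of the decoupled system
\begin{equation}
\begin{gathered}
 \dot w=f(w)+L_0(w)(m-h(w)),\\
 \dot{\hat x}=g(\hat x,m),\qquad \dot y=-c_1y.
\end{gathered}                                               \label{eq:product}
\end{equation}
Let $Q$ be a smooth compactly supported map that equals the $\hat x$-component
of $\Xi^{-1}$ near $\T(\X)$. Then $(F_0,Q)$ satisfies \eqref{eq:R3} by
construction. It satisfies \eqref{eq:R2} because $\Xi(x,x,0)=\T(x)$ and the
field \eqref{eq:product} equals $(f(x),f(x),0)$ at $(x,x,0)$ when $m=h(x)$.

\emph{Step 4 (contraction on the graph).} Linearize \eqref{eq:product} along
$(x(t),x(t),0)$, with the input $m=h(x(t))$ held fixed, and write the variation
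as $(a,a+b,d)$. Then
\begin{gather*}
 \dot a=(Df-L_0Dh)a,\qquad \dot d=-c_1d,\\
 \dot b=A_gb+(A_g-Df+L_0Dh)a.
\end{gather*}
The corresponding latent variation is $\zeta=D\T a+\epsilon N_1Mb+N_2d$. Its
three terms are orthogonal at all times, so
\[
 \norm{\zeta}^2=\norm{D\T a}^2+\epsilon^2\norm{Mb}^2+\norm{d}^2.
\]
By \eqref{eq:tangent} and \eqref{eq:normal}, with $C$ independent of $\epsilon$,
\begin{align*}
 \tfrac12\tfrac{d}{dt}\norm{\zeta}^2
 &\le-c_1\norm{\zeta}^2+C\epsilon^2\norm{Mb}\norm{D\T a}\\
 &\le-(c_1-C\epsilon)\norm{\zeta}^2.
\end{align*}
Fix $\epsilon$ with $c_1-C\epsilon>c$. Since
$\dot\zeta=\frac{\partial F_0}{\partial z}\zeta$, and since $x(0)\in\X$ and
$\zeta(0)$ are arbitrary, we obtain
$\sym\frac{\partial F_0}{\partial z}\prec-cI$ on $\Gamma$.

\emph{Step 5 (extension).} On $\Gamma$ the field $F_0$ equals $L_f\T$, whatever
$g$ is. The second hypothesis of Lemma~\ref{lem:extension} is therefore
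\eqref{eq:admissible} for chords with $\rho>0$. The lemma gives a field $F$ that
satisfies \eqref{eq:R1} with $\alpha>c$. It agrees with $F_0$ near $\Gamma$, so
\eqref{eq:R2} and \eqref{eq:R3} still hold.
\end{proof}

\begin{remark}[Two reconstruction maps]
The proof produces two exact left inverses of $\T$. The coordinate $w$ projects
onto the encoder image. The estimate $\hat x$ adds to $w$ a term that is linear
in the displacement from that image. This is the structure proposed in
\cite{berincostain2026} for the internal and output reconstructions.
Theorem~\ref{thm:separation} shows that it can deliver any stable local
response, provided the latent dynamics off the encoder image are designed along
with it.
\end{remark}

\subsection{Sharpness of the dimension bound}

\begin{theorem}[The threshold is $2\nx$]\label{thm:threshold}
Suppose there are $x_0\in\X$ and $t_1>0$ such that $t\mapsto\phi_t(x_0)$ is
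injective on $[0,\infty)$ and
\[
 \int_0^{t_1}H(t)^\top H(t)\,dt\succ0,\qquad H(t)=D(h\circ\phi_t)(x_0).
\]
Then, for every $c$-admissible encoder $\T$ with $\nz<2\nx$, there is a local
observer with rate above $c$ that $\T$ does not realize at any rate
$\alpha\ge0$.
\end{theorem}

\begin{proof}
Write $x_1=\phi_{t_1}(x_0)$, and let $\sigma_{\min}$ denote the least singular
value.

\emph{Step 1 (a bound on every realized observer).} Suppose that $\T$ realizes
$g$ at a rate $\alpha\ge0$, and apply \eqref{eq:intertwine} from $x_0$. The
ranges of $R(t_1)^\top$ and $D\T(x_1)$ both have dimension $\nx$. Since
$\nz<2\nx$, there are a unit vector $y$ and a vector $a$ with
$R(t_1)^\top y=D\T(x_1)a$. Then $y=D\T(x_1)^\top D\T(x_1)a$, which gives
$\norm{R(t_1)^\top y}\le1/\sigma_{\min}(D\T(x_1))$. Since
$\Phi_g^\top y=D\T(x_0)^\top\Phi_F^\top R(t_1)^\top y$, it follows that
\begin{equation}
 \sigma_{\min}\bigl(\Phi_g(t_1,x_0)\bigr)
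 \le\frac{\norm{D\T(x_0)}}{\sigma_{\min}(D\T(x_1))}.          \label{eq:obstruction}
\end{equation}

\emph{Step 2 (a gain that violates the bound).} For $\epsilon>0$, put
\begin{gather*}
 Y(t)=\epsilon I+\int_t^{t_1}H^\top H\,ds,\\
 L_1(\phi_t(x_0))=-D\phi_t(x_0)Y(t)^{-1}H(t)^\top,\quad 0\le t\le t_1.
\end{gather*}
The arc $\phi_{[0,t_1]}(x_0)$ is embedded, so $L_1$ extends to a smooth gain on
$\R^{\nx}$. With $a=D\phi_t(x_0)\xi$, the equation $\dot a=(Df-L_1Dh)a$ along
the arc becomes $\frac{d}{dt}(Y\xi)=0$. Its transition matrix at time $t_1$ is
therefore $\epsilon^{-1}D\phi_{t_1}(x_0)Y(0)$. By the Gramian hypothesis, this
matrix violates \eqref{eq:obstruction} for small $\epsilon$. Fix such an
$\epsilon$.

\emph{Step 3 (keeping the rate).} Let $L=L_0+\chi(L_1-L_0)$, with $L_0$ as in
\eqref{eq:tangent}. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$
on the arc, and is supported in a neighborhood $\mathcal O$ of the arc. For the
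linearized error $a$ of the observer with gain $L$, the function
$V=\norm{D\T a}^2$ satisfies
\[
 \dot V\le\bigl(-2c_1+C\,\mathbf 1_{\mathcal O}(x)\bigr)V
\]
on $\X$, with $C$ independent of $\mathcal O$. Let $t_2>t_1+1$. The arc is
disjoint from $\phi_{[t_1+1,\,t_1+t_2]}(x_0)$, so for small $\mathcal O$ we have
$\phi_t(\mathcal O)\cap\mathcal O=\emptyset$ for all $t\in[t_1+1,t_2]$. Every
trajectory then spends time at most $t_1+1$ in $\mathcal O$ during any interval
of length $t_2$. Hence
\[
 V(t)\le V(0)\exp\bigl(-2c_1t+C(t_1+1)(1+t/t_2)\bigr).
\]
For large $t_2$ this observer has rate above $c$, and it still violates
\eqref{eq:obstruction}.
\end{proof}

The excluded observer has a large transient. A particular local observer may
well be realized with $\nz<2\nx$; what fails is the freedom to choose it
independently of the encoder.

\section{Existence of admissible encoders}\label{sec:existence}

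The system is \emph{detectable with rate $\lambda>0$} if there is $C$ such that
any two trajectories in $\X$ satisfy, for all $t\ge0$,
\begin{multline}
 \norm{x(t)-x'(t)}\le Ce^{-\lambda t}\norm{x(0)-x'(0)}\\
 +C\max_{0\le s\le t}\norm{h(x(s))-h(x'(s))}.                \label{eq:detectable}
\end{multline}
Any observer with a bound like \eqref{eq:iss} requires this, since the output of
$x'$ is a noisy measurement of $x$ \cite{sontag1997}. Let
$\A=\bigcap_{t\ge0}\phi_t(\X)$ be the compact invariant set of points whose
whole past lies in $\X$.

\begin{theorem}[Detectability suffices, in linear dimension]\label{thm:existence}
Let $\X$ be the closure of its interior, and let $c>0$. The following are
equivalent:
\begin{enumerate}
\item the system is detectable with some rate $\lambda>c$;
\item a $c$-admissible encoder exists;
\item a $c$-admissible encoder with $\nz=3\nx+1$ exists.
\end{enumerate}
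If these hold, and no $x\in\A$ and $e\ne0$ satisfy $D(h\circ\phi_s)(x)e=0$ for
all $s\le0$, then $\nz=2\nx+1$ suffices.
\end{theorem}

\begin{proof}
Clearly 3) implies 2). Under 2), fact (F) gives $\gamma$ and $\lambda>c$ such
that $V=\norm{\T(x)-\T(x')}^2$ satisfies
$\dot V\le-2\lambda V+2\gamma\norm{h(x)-h(x')}^2$ along pairs of trajectories.
Since $\T$ is bi-Lipschitz on $\X$, statement 1) follows. We now assume 1) and
prove 3) in five steps.

\emph{Step 1 (the invisible chords).} Choose a smooth $\beta\ge0$ that vanishes
exactly on $\X$ and equals $e^{-\norm{x}^2}$ outside a large ball. Define the
extended output
\[
 \tilde h(x)=\bigl(h(x),\ \beta(x),\ \beta(x)x\bigr).
\]
The added components vanish on $\X$ together with their derivatives, so
$\delta\tilde h=(\delta h,0,0)$ on $\Omega(\X)$. Let
\[
 \mathcal Z=\{\omega\in\Omega(\X):
 \delta(\tilde h\circ\phi_s)(\omega)=0\text{ for all }s\le0\}.
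\]
We claim that every $(x,\rho,e)\in\mathcal Z$ has $\rho=0$ and $x\in\A$.

Suppose that $\rho>0$, and put $x'=x+\rho e$. If either backward orbit is
outside $\X$ at some time $s$, the added components give
$\phi_s(x)=\phi_s(x')$, which is impossible. So both points lie in $\A$ and have
the same past output. Applying \eqref{eq:detectable} from time $-t$ gives
$\rho\le Ce^{-\lambda t}\operatorname{diam}\X$ for every $t$, a contradiction.
Hence $\rho=0$. The map $\tilde h$ is an immersion outside $\X$, so the backward
orbit of $x$ stays in $\X$. This proves the claim.

\emph{Step 2 (linear filters see all other chords).} We adapt the genericity
argument of \cite{andrieu2006,andrieu2014,brivadis2023}, which originates in a
lemma of Coron. The first and second derivatives of $\phi_s$ grow at most
exponentially in $|s|$, uniformly on $\R^{\nx}$. Fix $\lambda_0\ge c+1$ larger
than their growth rates. For a parameter $a=(\mu,b)$ with $\mu>\lambda_0$ and
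$b\in\R^{\ny+1+\nx}$, put
\[
 u_a(x)=\int_{-\infty}^0e^{\mu s}\,b^\top\tilde h(\phi_s(x))\,ds.
\]
This function has bounded continuous derivatives up to order two, and
$L_fu_a=-\mu u_a+b^\top\tilde h$.

The function $\Upsilon(\omega,a)=\delta u_a(\omega)$ is defined for $\omega$ in
the $2\nx$-dimensional manifold $\R^{\nx}\times\R\times\mathbb S^{\nx-1}$. It is
analytic in $a$, and it and all its $a$-derivatives are $C^1$ in $(\omega,a)$.
If $\omega\in\Omega(\X)\setminus\mathcal Z$, uniqueness of the Laplace transform
shows that $\Upsilon(\omega,\cdot)\not\equiv0$.

Suppose that such an $\omega$ satisfies $\Upsilon(\omega,a_i)=0$ for
$i=1,\dots,2\nx+1$. By analyticity, there are multi-indices $\kappa_i$ and
coordinate indices $j_i$ for the parameter such that
\[
 \partial^{\kappa_i}\Upsilon(\omega,a_i)=0,\qquad
 \partial_{j_i}\partial^{\kappa_i}\Upsilon(\omega,a_i)\ne0.
\]
For fixed $(\kappa_i,j_i)_i$, these conditions define a $C^1$ submanifold of
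codimension $2\nx+1$ in the space of all $(\omega,a_1,\dots,a_{2\nx+1})$. Its
dimension is one less than that of the space of parameter tuples, so its
projection to that space has measure zero. There are only countably many choices
of $(\kappa_i,j_i)_i$. We can therefore fix a tuple for which
$u=(u_{a_1},\dots,u_{a_{2\nx+1}})$ satisfies, on $\Omega(\X)$,
\begin{equation}
\begin{gathered}
 \delta u=0\ \text{ exactly on }\mathcal Z,\\
 \D_u\le-\norm{\delta u}^2\ \text{ wherever }\delta h=0.
\end{gathered}                                               \label{eq:filters}
\end{equation}
By Step 1, $u$ is injective on $\X$.

\emph{Step 3 (a norm for the invisible directions).} Let $x'(0)$ tend to an
interior point $x$ of $\X$ in \eqref{eq:detectable}. This gives
\[
 \norm{D\phi_t(x)e}\le Ce^{-\lambda t}\norm{e}
 +C\max_{0\le s\le t}\norm{D(h\circ\phi_s)(x)e},
\]
and by continuity the same holds for all $x\in\X$. For $(x,0,e)\in\mathcal Z$,
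apply it at $\phi_{-t}(x)$ to obtain
$\norm{D\phi_{-t}(x)e}\ge e^{\lambda t}/C$. Choose $t_1>0$ so that
$e^{-2ct_1}\norm{D\phi_{-t_1}(x)e}^2\ge3$ on $\mathcal Z$, and put
\[
 M(x)=\Bigl(\int_{-t_1}^0e^{2cs}D\phi_s(x)^\top D\phi_s(x)\,ds\Bigr)^{1/2}.
\]
We have
\[
 \norm{M(\phi_t(x))D\phi_t(x)e}^2
 =\int_{t-t_1}^te^{2c(s-t)}\norm{D\phi_s(x)e}^2ds.
\]
Differentiating at $t=0$ shows that, on $\mathcal Z$,
\begin{multline}
 \ip{Me}{(L_fM+M\,Df)e}+c\norm{Me}^2\\
 =\tfrac12\bigl(1-e^{-2ct_1}\norm{D\phi_{-t_1}e}^2\bigr)\le-1. \label{eq:hidden}
\end{multline}

\emph{Step 4 (turning the norm into coordinates).} The matrix $M$ need not be a
Jacobian. We evaluate it at a substitute for $x$ whose derivative vanishes in
the invisible directions. Let $\epsilon>0$. Since $u$ is injective on the
compact set $\A$, there is a smooth compactly supported map $\pi$ with
$\norm{\pi(u(x))-\lambda_0x-f(x)}\le\epsilon$ on $\A$. Define the $C^2$ maps
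\[
 w(x)=\int_{-\infty}^0e^{\lambda_0s}\pi\bigl(u(\phi_s(x))\bigr)ds,
 \quad\vartheta(x)=M(w(x))\,x.
\]
Then $L_fw=-\lambda_0w+\pi\circ u$. For $x\in\A$, replacing $\pi\circ u$ by
$\lambda_0\,\mathrm{id}+f$ in the integral gives exactly $x$. Hence
\begin{equation}
 \norm{w(x)-x}\le\epsilon/\lambda_0,\quad
 \norm{L_fw(x)-f(x)}\le2\epsilon                             \label{eq:tracker}
\end{equation}
on $\A$.

Let $(x,0,e)\in\mathcal Z$. Then $D(u\circ\phi_s)(x)e=0$ for all $s\le0$, so
$Dw\,e=0$ and $D(L_fw)e=0$. Consequently,
\begin{gather*}
 D\vartheta\,e=M(w)e,\\
 D(L_f\vartheta)e=\bigl(DM(w)[L_fw]+M(w)Df\bigr)e,
\end{gather*}
where $DM(w)[\cdot]$ is the directional derivative of $M$. By
\eqref{eq:tracker}, $\D_\vartheta$ converges uniformly on $\mathcal Z$ to the
left side of \eqref{eq:hidden} as $\epsilon\to0$. Fix $\epsilon$ so that
$\D_\vartheta<0$ on $\mathcal Z$.

\emph{Step 5 (assembly).} Let $\T=(Ku,\vartheta)$, which has $3\nx+1$
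components. On $\Omega(\X)$, we have $\delta u\ne0$ off $\mathcal Z$ and
$\delta\vartheta\ne0$ on $\mathcal Z$, so $\delta\T\ne0$. Also
$\D_\T=K^2\D_u+\D_\vartheta$. By \eqref{eq:filters} and (F), this is negative on
$\{\delta h=0\}$ for large $K$. A smooth map that is sufficiently $C^2$-close to
$\T$ on a ball containing $\X$ is a $c$-admissible encoder. Under the last
hypothesis of the theorem, $\mathcal Z$ is empty and $\vartheta$ can be omitted.
\end{proof}

Together, Theorems~\ref{thm:separation} and~\ref{thm:existence} show that the
three design requirements of \cite{galimberti2026}, namely exactness,
contraction, and local optimality, can be met simultaneously for a detectable
system whose Riccati solution is smooth.

\begin{corollary}[Globally contracting observers with the Kalman gain]
Let $\X$ be the closure of its interior, and let the system be detectable with
some positive rate. Given weights $W_d,W_v\succ0$, suppose that $\Pi\succ0$ is
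continuous on $\X$, is $C^1$ along trajectories, and solves
\[
 L_f\Pi+\Pi\,Df+Df^\top\Pi+\Pi W_d\Pi=Dh^\top W_v^{-1}Dh.
\]
Put $L_*=\Pi^{-1}Dh^\top W_v^{-1}$. Then there are $\alpha>0$ and an encoder
with $\nz=3\nx+1$ that realizes, at rate $\alpha$, every observer whose gain is
smooth and uniformly close enough to $L_*$ on $\X$. If $\Pi$ is smooth, this
includes $L_*$ itself.
\end{corollary}

\begin{proof}
Along $\dot a=(Df-L_*Dh)a$ we have
$\frac{d}{dt}(a^\top\Pi a)\le-a^\top\Pi W_d\Pi a$. Half of this decay persists
for all gains uniformly close to $L_*$, so these gains have rate above a common
$c>0$. Decrease $c$ below the detectability rate and apply the two theorems.
\end{proof}

\section{Neural realization}\label{sec:neural}

The field in Theorem~\ref{thm:separation} is a general smooth map. We now show
that finitely many neurons retain exactness and global contraction, at the price
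of more latent coordinates and an arbitrarily small error in the local response.

\subsection{The architecture}

Write $z=(z_c,z_r)$ with $z_c\in\R^{\nx}$. Let $\tau$ and $M_\psi$ be $\tanh$
networks with one hidden layer, and define
\begin{align}
 \hat\T(x)&=(x,\tau(x)),\qquad \eta(z)=z_r-\tau(z_c),\notag\\
 Q_\psi(z)&=z_c+M_\psi(z_c)\eta(z),\notag\\
 \varphi(z,m)&=Jz-cz+b+Bm\notag\\
 &\quad-W^\top\diag(q)\tanh(Wz+d),                           \label{eq:target}
\end{align}
where $J$ is skew-symmetric and $q$ has positive entries. For all weights,
$\sym\frac{\partial\varphi}{\partial z}\preceq-cI$. With the residual
$r=L_f\hat\T-\varphi(\hat\T,h)$, the observer is
\begin{equation}
 \dot z=\varphi(z,m)+(\chi r)(z_c),\qquad\hat x=Q_\psi(z),    \label{eq:network}
\end{equation}
where $\chi$ is a smooth compactly supported function equal to $1$ near $\X$.

This is the architecture of \cite{berincostain2026} in normalized state
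coordinates, with the coupling layers set to the identity and no measurement
inside the activation. Our only addition is the cutoff $\chi$. We need it for a
global statement because nothing is assumed about $f$ away from $\X$.

\subsection{Monotone maps from convex networks}

The nonlinear part of \eqref{eq:target} is the negative gradient of a convex
function, while a general contracting field has a state-dependent rotational
part. We bridge this gap with the representation of monotone maps by convex
functions of twice as many variables, due to Krauss \cite{krauss1985} and
Fitzpatrick \cite{fitzpatrick1988}. The neurons below come from the affine
functions whose supremum is Fitzpatrick's function.

\begin{lemma}[Convex network on a lifted graph]\label{lem:network}
Let $p:\R^n\to\R^n$ be smooth with $\sym Dp\succeq\kappa I$, $\kappa>0$. Put
\[
 E(\xi)=\bigl(\xi,\ p(\xi),\ \xi^\top p(\xi)\bigr),\quad
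 a(\xi)=\bigl(p(\xi),\ \xi,\ -1\bigr).
\]
On any closed ball $\mathcal B$, the map $a$ is a $C^1$ limit of maps
$\mathcal N\circ E$, where $\mathcal N(y)=b+W^\top\diag(q)\tanh(Wy+d)$ and
$q>0$.
\end{lemma}

\begin{proof}
Let $\varsigma=1+\tanh$ and
$\ell_\sigma(y)=a(\sigma)^\top y-\sigma^\top p(\sigma)$. Then
\[
 \ell_\sigma(E(\xi))=-\ip{\sigma-\xi}{p(\sigma)-p(\xi)}.
\]
The function $I_p(\xi)=\int_{\R^n}\varsigma(-k^\top Dp(\xi)k)\,dk$ is smooth and
positive. Choose a smooth compactly supported $\varrho\ge0$ that equals $1/I_p$
near $\mathcal B$, and set
\[
 \mathcal N_\epsilon(y)=\epsilon^{-n}\int_{\R^n}
 \varrho(\sigma)a(\sigma)\,
 \varsigma\bigl(\ell_\sigma(y)/\epsilon^2\bigr)d\sigma.
\]
The substitution $\sigma=\xi+\epsilon k$ gives
\[
 \mathcal N_\epsilon(E(\xi))=\int_{\R^n}(\varrho a)(\xi+\epsilon k)\,
 \varsigma(-k^\top P_\epsilon k)\,dk,
\]
where $P_\epsilon=\int_0^1Dp(\xi+s\epsilon k)\,ds$. For $\xi\in\mathcal B$, the
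integrand and its $\xi$-derivative vanish unless $\xi+\epsilon k$ lies in the
support of $\varrho$. They are therefore bounded by
$C(1+\norm{k}^2)e^{-2\kappa\norm{k}^2}$, uniformly in $\epsilon$. They also
converge uniformly for bounded $k$ as $\epsilon\to0$. Hence
$\mathcal N_\epsilon\circ E\to\varrho I_pa=a$ in $C^1(\mathcal B)$.

For fixed $\epsilon$, the Riemann sums of $\mathcal N_\epsilon$ converge in
$C^1$ on compact sets. Each sum has the required form. A node $\sigma$ with
$\varrho(\sigma)>0$ contributes the row $a(\sigma)^\top/\epsilon^2$ to $W$ and a
positive entry to $q$, and the constant part of $\varsigma$ contributes to $b$.
\end{proof}

\subsection{Completeness of the architecture}

\begin{theorem}[Finite neural observers]\label{thm:neural}
Let $\X$ be the closure of its interior, let the system be detectable with a
rate larger than $c$, and let $g$ be a local observer with rate above $c$. For
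every $\varepsilon\in(0,c)$, there is an observer \eqref{eq:network} with
$\nz=8\nx+2\ny+3$ that has the following properties.
\begin{enumerate}
\item\textbf{(Global ISS)} The bound $\norm{D(\chi r)}\le\varepsilon$ holds on
$\R^{\nx}$. Hence \eqref{eq:R1} holds with $\alpha=c-\varepsilon$, and there is
$L_Q$ such that, for all $x(0)\in\X$, $z(0)$, and $v$,
\begin{multline*}
 \norm{\hat x(t)-x(t)}\le L_Qe^{-\alpha t}\norm{z(0)-\hat\T(x(0))}\\
 +L_Q\norm{B}\norm{v}_\infty/\alpha.
\end{multline*}
\item\textbf{(Local response)} There is $\bar v>0$ such that, if $x(0)\in\X$,
$z(0)=\hat\T(x(0))$, and $\norm{v}_\infty\le\bar v$, then
\[
 \sup_{t\ge0}\norm{\hat x(t)-\hat x_g(t)}\le\varepsilon\norm{v}_\infty,
\]
where $\hat x_g$ solves \eqref{eq:local} from $x(0)$ with the same measurement.
\end{enumerate}
Conversely, if an observer \eqref{eq:network} of any size satisfies
$\norm{D(\chi r)}\le\varepsilon<c$ on $\R^{\nx}$, then the system is detectable
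with rate $c-\varepsilon$.
\end{theorem}

\begin{proof}
First consider any observer \eqref{eq:network} with
$\norm{D(\chi r)}\le\varepsilon$. Its field contracts at rate $c-\varepsilon$,
and $\hat\T(x(t))$ is a solution for the input $h(x(t))$. Applying
\eqref{eq:perturb} to two such solutions proves the converse. Since $\tau$ is
globally Lipschitz and $M_\psi$ is bounded, there is $L_Q$ with
$\norm{Q_\psi(z)-x}\le L_Q\norm{z-\hat\T(x)}$ for all $z$ and $x$. So
\eqref{eq:perturb} also gives the ISS bound. It remains to construct a network
with a small residual and property 2).

Let $\T_0$ be the encoder from Theorem~\ref{thm:existence}. For large $K$, the
encoder $\T(x)=(x,\T_r(x))$ with $\T_r=K\T_0$ is $c$-admissible and has
$4\nx+1$ components. Theorem~\ref{thm:separation} gives a realization $(F,Q)$ of
$g$ at a rate larger than $c$. We denote its state by $s=(s_c,s_r)$. All
observers below start at the encoded true state, $\nu=\norm{v}_\infty$ is small,
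and all bounds are uniform in $t\ge0$ and $x(0)\in\X$.

\emph{Step 1 (making the measurement additive).} Consider the system with state
$\xi=(s,\mu)$ given by
\[
 \dot s=F(s,\mu),\qquad\dot\mu=L_fh(s_c)+\Lambda(m-\mu),
\]
and write it as $\dot\xi=F_1(\xi)+B_1m$. The encoder $\T_1=(\T,h)$ satisfies
$L_f\T_1=F_1(\T_1)+B_1h$ near $\X$. The off-diagonal blocks of $DF_1$ are
bounded independently of $\Lambda$. So for large $\Lambda$ we have
$\sym DF_1\preceq-c_1I$ with $c_1>c$.

Put $\tilde s=s-\T(x)$ and $\tilde\mu=\mu-h(x)$. Then
$\dot{\tilde\mu}=\Lambda(v-\tilde\mu)+O(\norm{\tilde s})$. On every finite time
interval,
\[
 \norm{\tilde s}_\infty\le C\norm{\tilde\mu}_\infty,\qquad
 \norm{\tilde\mu}_\infty\le\nu+C\norm{\tilde s}_\infty/\Lambda.
\]
So both errors are $O(\nu)$, uniformly for large $\Lambda$. Let
$G(t)=\frac{\partial F}{\partial m}(\T(x),h(x))$ and $y=s+G\tilde\mu/\Lambda$.
Both $G$ and $\dot G$ are bounded, and Taylor's formula gives
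\begin{align*}
 \dot y&=F(s,\mu)+G\,(m-\mu)+O(\nu/\Lambda)\\
 &=F(y,m)+O(\nu/\Lambda+\nu^2).
\end{align*}
Compare $y$ with the solution of \eqref{eq:observer} by \eqref{eq:perturb}. By
Proposition~\ref{prop:iss}, we obtain
\begin{equation}
 \norm{Q(s)-\hat x_g}\le C(\nu/\Lambda+\nu^2).                \label{eq:lowpass}
\end{equation}
Fix $\Lambda$ with $C/\Lambda\le\varepsilon/3$.

Next fix $\chi$, supported in a neighborhood of $\X$ on which $f,h$ were not
modified and the identities above hold. Fix closed balls $\mathcal B$ and
$\mathcal B'$ whose interiors contain the images of $\operatorname{supp}\chi$
under $\T_1$ and $h$. The constants below may depend on these choices, but not
on the new small parameter $\epsilon$.

\emph{Step 2 (the target).} The map $p(\xi)=-\frac12(F_1(\xi)+c\xi)$ satisfies
the hypothesis of Lemma~\ref{lem:network} with $n=4\nx+\ny+1$. Choose
$\mathcal N$ with $C^1(\mathcal B)$ error at most $\epsilon^2$. On $\R^{2n+1}$,
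whose dimension is the stated $\nz$, put
\begin{gather*}
 S=\diag(I,\epsilon I,\epsilon),\quad
 J(z_1,z_2,z_3)=\epsilon^{-1}(-z_2,z_1,0),\\
\begin{aligned}
 \varphi(z,m)={}&Jz-cz+(B_1m,0,0)\\
 &-S^{-1}\bigl[\mathcal N(S^{-1}z)+(0,0,1)\bigr].
\end{aligned}
\end{gather*}
This has the form \eqref{eq:target}, with weight matrix $WS^{-1}$. At
$Z(\xi)=SE(\xi)$, the skew term equals $(-p,\xi/\epsilon,0)$ and the subtracted
term equals $(p,\xi/\epsilon,0)+O(\epsilon)$. Since $-2p-c\xi=F_1$,
\[
 \varphi(Z(\xi),m)=(F_1(\xi)+B_1m,0,0)+O(\epsilon)
\]
in $C^1(\mathcal B\times\mathcal B')$. The same expansion holds for
$DZ(\xi)(F_1(\xi)+B_1m)$.

\emph{Step 3 (the encoder and its residual).} The first $\nx$ components of
$Z\circ\T_1$ equal $x$. One-hidden-layer $\tanh$ networks are dense in $C^2$ on
compact sets \cite{hornik1990}. Let $\tau$ approximate the remaining components
in $C^2$ on the projection of $\mathcal B$ to $\R^{\nx}$, and put
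\begin{gather*}
 \hat Z(\xi)=Z(\xi)+(\hat\T-Z\circ\T_1)(s_c),\\
 \mathcal R(\xi,m)=D\hat Z(\xi)\bigl(F_1(\xi)+B_1m\bigr)
 -\varphi(\hat Z(\xi),m).
\end{gather*}
Since $\varphi$ is already fixed, we can take the approximation error at most
$\epsilon$ and so small that $\mathcal R=O(\epsilon)$ in
$C^1(\mathcal B\times\mathcal B')$. We have $\hat Z\circ\T_1=\hat\T$, so
$r=\mathcal R(\T_1,h)$ near $\operatorname{supp}\chi$. Hence
$\norm{D(\chi r)}=O(\epsilon)$ on $\R^{\nx}$, which proves 1) for small
$\epsilon$.

\emph{Step 4 (the latent response).} Let $\xi(t)$ be the solution from Step 1.
For small $\nu$, $(\xi,m)$ stays in $\mathcal B\times\mathcal B'$. The curve
$\hat Z(\xi(t))$ solves \eqref{eq:network} up to the defect
$\mathcal R(\xi,m)-(\chi r)(s_c)$. As a function of $(\xi,m)$, this defect has
Lipschitz constant $O(\epsilon)$. Because of the residual correction, it
vanishes at $(\T_1(x),h(x))$ for $x\in\X$. It is therefore $O(\epsilon\nu)$
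along the solution, and \eqref{eq:perturb} gives
\begin{equation}
 z(t)=\hat Z(\xi(t))+O(\epsilon\nu).                         \label{eq:shadow}
\end{equation}

\emph{Step 5 (the output map).} Put
$M_*(x)=\frac{\partial Q}{\partial s_r}(\T(x))$. Since $Q(\T(s_c))=s_c$ and
$s_r-\T_r(s_c)=O(\nu)$,
\[
 Q(s)=s_c+M_*(s_c)\bigl(s_r-\T_r(s_c)\bigr)+O(\nu^2).
\]
Let $\eta'$ consist of the first $3\nx+1$ entries of $\eta$. The definition of
$\hat Z$ gives $\eta'(\hat Z(\xi))=s_r-\T_r(s_c)$. Near the encoder image,
$\eta'$ has a Lipschitz constant independent of $\epsilon$. Take
$M_\psi=[\hat M\ \ 0]$, where the network $\hat M$ is within $\epsilon$ of $M_*$
on the projection of $\mathcal B$. Then \eqref{eq:shadow} gives
\[
 \norm{Q_\psi(z)-Q(s)}\le C(\epsilon\nu+\nu^2).
\]
Combine this with \eqref{eq:lowpass}. Taking first $\epsilon$ and then $\bar v$
small proves 2).
\end{proof}

\begin{remark}[What must be verified]
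The certificate in part 1) is one derivative bound on a compact subset of
$\R^{\nx}$. It involves no latent tube, no measurement set, and no search for a
metric. By Theorem~\ref{thm:neural}, restricting attention to this certificate
excludes no detectable system and no rate below the detectability rate.
\end{remark}

\section{Examples}\label{sec:examples}

For the two benchmarks of \cite{berincostain2026}, admissible encoders can be
written down. That paper uses $\nz=5$ and $\nz=7$, and reports sampled
contraction rates $0.173$ and $0.228$ on small tubes. We apply
Theorem~\ref{thm:separation} in the same dimensions. The resulting fields are
smooth, but are not claimed to have the form \eqref{eq:target}.

\subsection{Van der Pol}

Let $\dot x_1=x_2$, $\dot x_2=3(1-x_1^2)x_2-x_1$, and $h(x)=x_1$. Take
$\T(x)=(x_1,\,x_2-kx_1,\,0,0,0)$. A chord with $\delta h=0$ has $e=(0,\pm1)$,
and on such a chord
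\[
 \D_\T=3(1-x_1^2)-k+c.
\]
So $\T$ is $c$-admissible whenever $k>3+c$. Every local observer with rate above
$c$ is therefore realized with five latent states, and also with four. The
linearization is observable along every trajectory. If $\X$ contains a
nonperiodic trajectory, Theorem~\ref{thm:threshold} shows that no encoder with
three latent states realizes them all.

\subsection{Lorenz}

Let $\dot x_1=10(x_2-x_1)$, $\dot x_2=x_1(28-x_3)-x_2$,
$\dot x_3=x_1x_2-\frac83x_3$, and $h(x)=x_2$. Take
$\T(x)=(kx_1,x_2,x_3,0,0,0,0)$. A chord with $\delta h=0$ has $e=(e_1,0,e_3)$,
and on such a chord
\[
 \D_\T=-(10-c)k^2e_1^2+x_2e_1e_3-\bigl(\tfrac83-c\bigr)e_3^2.
\]
For $c<\frac83$, this is negative as soon as
$4k^2(10-c)(\frac83-c)>\max_\X x_2^2$. So seven latent states, and also six,
realize every local observer with rate above $c$. If $\X$ contains the origin,
the bound $\frac83$ is optimal. Indeed, on the chord with $x=0$, $\rho=0$, and
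$e=(0,0,1)$, every encoder has $\D_\T=(c-\frac83)\norm{D\T(0)e}^2$.

\section{Conclusion}\label{sec:conclusion}

For smooth autonomous systems on compact positively invariant sets, global
contraction in a constant metric does not restrict the stable local behavior of
a KKL observer once $\nz\ge2\nx$. The encoder settles global convergence, and
the directions normal to its image carry the local observer. When the invariant
set is the closure of its interior, the required encoder exists exactly under
exponential detectability, in dimension $3\nx+1$, and finite residual-corrected
networks of dimension linear in $\nx+\ny$ attain the same behavior within any
tolerance.

These are existence results. They do not bound the network width, the overshoot
in the ISS estimate, or the admissible noise level $\bar v$, which may be small,
and they do not show that training finds the weights. The dimensions $3\nx+1$
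and $8\nx+2\ny+3$ are not claimed to be minimal. In particular, we do not know
whether $2\nx+1$ coordinates suffice under detectability alone.

\end{document}
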